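# Optimistic Score Ratios with Many Moments: An Approximation Threshold and Bayes Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric classifier of Nguyen, Si and Blanchet compares the largest point masses that two moment ambiguity sets can place on a test point. With means and covariances, it sees only two Mahalanobis distances. We ask what it sees when higher moments are supplied, and whether it can still be computed. For a radius $\rho>0$, let $\kappa>1$ solve $1/\kappa+\log\kappa=1+\rho$. On instances where the score is small, a closed-form expression approximates it within any factor above $\kappa/(\kappa-1)$, in every dimension and at every order. Any smaller factor is NP-hard to achieve, already with fourth moments. We then show that, once each class is shrunk toward the pooled sample, the score ratio recovers the posterior probability for every boundedly supported feature density. The number of moments need only diverge and be $o(n)$ for sample size $n$.

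## 1. Introduction

Suppose that a point $x\in\mathbb R^d$ must be assigned to one of two classes, and that each class is known only through estimated moments. Nguyen, Si and Blanchet (2020) surround each nominal class distribution with a ball defined by a divergence between moments. They score a class by the largest value of $\mathbb Q(\{x\})$ over its ball, following Nguyen et al. (2019), and classify by the ratio of the two scores. For means and covariances, they reduce the score to a univariate convex program.

As they note, $\mathbb Q(\{x\})$ vanishes for every continuous distribution, so the score is offered as a proxy for the likelihood. It is natural to ask whether the proxy becomes exact when enough moments are used, and what this costs.

Earlier work gives reasons for doubt on both counts. Tight probability bounds from fourth moments are NP-hard to compute (Bertsimas & Popescu, 2005). On the real line, the largest point mass with given moments is the Christoffel function (Akhiezer, 1965), whose asymptotics mix the density with the geometry of the support. In several variables, the Christoffel function is only an upper bound on the largest mass, which is governed by nonnegative polynomials rather than squares (Schmüdgen, 2017, Chapter 18).

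The closest statistical results concern Christoffel functions. Lasserre (2022) classifies by comparing them. His guarantee covers disjoint supports and does not extend to overlapping classes. Ratio limits are known in measure on the line (Lubinsky, 2011), and under regularity and continuity assumptions in several variables (Kroó & Lubinsky, 2013). Huang (2026) obtains pointwise asymptotics on convex bodies, and Bentancur et al. (2026) recover densities by mollification. These limits use exact moments, and the last two assume a positive continuous density. For empirical moments, Lasserre and Pauwels (2019) treat a fixed degree. Vu et al. (2022) reach degrees of order $n^{1/(d+2)}$ under conditions on the boundary and the density.

This paper makes two contributions.

- We determine the approximation threshold of the higher-order optimistic score when the score is small. It equals $\kappa/(\kappa-1)$, so it depends on the radius alone, and more ambiguity makes the score easier to approximate.
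- We prove that the ratio classifier, with shrinkage toward the pooled sample, attains the Bayes risk for degrees that diverge and are $o(n^{1/d})$. No smoothness, density bound or shape condition is needed. The result covers the exact score as well as its closed-form approximation.

The proofs are in the appendices.

**Notations.** $\Pi_k$ is the space of real polynomials on $\mathbb R^d$ of degree at most $k$. Its dimension is $N_k=\binom{k+d}{d}$, and $v_k$ is a column vector listing a basis. The moment matrix of a measure $\mu$ is $M_k(\mu)=\int v_kv_k^\top d\mu$. We write $|J|$ for Lebesgue measure or cardinality, $z^-=\max\{-z,0\}$, and $O_P,o_P$ for orders in probability.

## 2. Higher-order Moment Ambiguity Set

For positive definite $N\times N$ matrices, let
$$\mathbb D(A\,\|\,B)=\operatorname{Tr}[AB^{-1}]-\log\det(AB^{-1})-N .$$

**Definition 2.1** (Optimistic score of order $k$). Let $k\ge1$ and $\rho\ge0$, and let $\mathbb P$ be a probability measure with $M_k(\mathbb P)\succ0$. The ball $\mathbb B_{k,\rho}(\mathbb P)$ consists of the probability measures $\mathbb Q$ on $\mathbb R^d$ whose matrix $M_k(\mathbb Q)$ is finite, positive definite, and satisfies $\mathbb D(M_k(\mathbb P)\|M_k(\mathbb Q))\le\rho$. The score is
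$$S_{k,\rho}(\mathbb P,x)=\sup_{\mathbb Q\in\mathbb B_{k,\rho}(\mathbb P)}\mathbb Q(\{x\}).$$

The definition does not depend on the basis and is affine invariant. If $\mathbb Q$ has mean $\mu$ and covariance $\Sigma$, then in the monomial basis $\det M_1(\mathbb Q)=\det\Sigma$ and
$$v_1(y)^\top M_1(\mathbb Q)^{-1}v_1(y)=1+(y-\mu)^\top\Sigma^{-1}(y-\mu).$$
Integrating against $\mathbb P$ shows that $k=1$ gives exactly the ball and the score of Nguyen, Si and Blanchet.

Put $h(\lambda)=1/\lambda+\log\lambda-1$, and let $\kappa=\kappa(\rho)\ge1$ solve $h(\kappa)=\rho$. We will use two standard facts.

**Lemma 2.2** (Properties of $\mathbb D$).

(a) $\mathbb D(A\|B)=\sum_ih(\lambda_i)$, where $\lambda_i$ are the eigenvalues of $A^{-1}B$. In particular, $\mathbb D(A\|B)\le\rho$ implies $B\preceq\kappa A$.

(b) If $L$ is injective and $C\succeq0$, then $\mathbb D(L^\top AL+C\,\|\,L^\top BL+C)\le\mathbb D(A\|B)$.

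By (b), $S_{k,\rho}$ is nonincreasing in $k$. By (a),
$$\int p^2d\mathbb Q\le\kappa\int p^2d\mathbb P\qquad\forall p\in\Pi_k,\ \mathbb Q\in\mathbb B_{k,\rho}(\mathbb P).\tag{1}$$

## 3. Evaluating the Optimistic Score

The Christoffel function
$$\Lambda_k(\mathbb P,x)=\min_{p\in\Pi_k,\ p(x)=1}\int p^2d\mathbb P=\big[v_k(x)^\top M_k(\mathbb P)^{-1}v_k(x)\big]^{-1}$$
is computed by solving one linear system. At a positive radius, it bounds the score from both sides.

**Proposition 3.1** (Closed-form bounds). Write $\Lambda=\Lambda_k(\mathbb P,x)$. Then $S_{k,\rho}(\mathbb P,x)\le\kappa\Lambda$. If $1\le\kappa'\le\kappa$ and
$$2N_k(\kappa'-1)^2\Lambda^2\le\min\{1,\rho-h(\kappa')\},$$
then $S_{k,\rho}(\mathbb P,x)\ge(\kappa'-1)\Lambda$.

Call an instance *$\delta$-small* if $N_k\Lambda^2\le\delta$. Since $1/\Lambda$ has mean $N_k$ under $\mathbb P$, the natural size of $\Lambda$ is $1/N_k$, well inside this range when there are many moments. A *$\gamma$-approximation* of $S$ is a number $\tilde S$ with $\tilde S\le S\le\gamma\tilde S$. In complexity statements, $\mathbb P$ is finitely supported, and its atoms, its weights and $x$ are rationals written in binary.

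**Theorem 3.2** (Approximation threshold). Fix $\rho>0$, and let $\gamma^\star=\kappa/(\kappa-1)$.

(i) For every $\gamma>\gamma^\star$ there is $\delta>0$ such that a fixed multiple of $\Lambda_k$ is a $\gamma$-approximation of $S_{k,\rho}$ on all $\delta$-small instances, for all $k$ and $d$.

(ii) For every $1\le\gamma<\gamma^\star$ and every $\delta>0$, it is NP-hard to compute a $\gamma$-approximation of $S_{2,\rho}$ on $\delta$-small instances, with $d$ part of the input.

The threshold is about $1.19$ at $\rho=1$. It grows like $(2\rho)^{-1/2}$ as $\rho\downarrow0$, and $\gamma^\star-1\sim e^{-1-\rho}$ as $\rho\uparrow\infty$.

The formula has a simple explanation. The radius allows an atom of mass about $(\kappa-1)\Lambda$ to be added at $x$. Up to one more unit of $\Lambda$ may be obtained by rearranging $\mathbb P$ while almost preserving its moments. The proof shows that it is NP-hard to tell whether nearly all or nearly none of this last unit is available.

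## 4. Consistency of the Optimistic Score Ratio

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, with $d$ fixed and $\pi_c=\Pr(Y=c)>0$. Let $\mu_n$ be the empirical distribution of all training features, $\mu_{n,c}$ that of class $c$, and $\hat\pi_c$ the sample proportion of class $c$. For a fixed $\varepsilon\in(0,1)$, take the nominal distributions
$$\widehat{\mathbb P}_c=(1-\varepsilon)\mu_{n,c}+\varepsilon\mu_n .$$
This resembles the shrinkage toward a pooled covariance in Friedman (1989). Define
$$g_c(x)=\varepsilon+(1-\varepsilon)\frac{\Pr(Y=c\mid X=x)}{\pi_c},\qquad
\hat\tau=\frac{\varepsilon+(1-\varepsilon)/(2\hat\pi_1)}{\varepsilon+(1-\varepsilon)/(2\hat\pi_0)} .$$
The quotient $g_1/g_0$ is a strictly increasing function of the posterior probability of class 1, and $\hat\tau$ estimates its value at posterior $1/2$.

**Theorem 4.1** (Bayes consistency). Suppose that $X$ has a Lebesgue density with bounded support. Let $\ell=\ell_n$ be integers with $\ell\to\infty$ and $\ell^d/n\to0$. Let $\mathcal R_n(x)$ be any of the following ratios:

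(i) $\Lambda_\ell(\widehat{\mathbb P}_1,x)/\Lambda_\ell(\widehat{\mathbb P}_0,x)$;

(ii) $S_{k,\rho_n}(\widehat{\mathbb P}_1,x)/S_{k,\rho_n}(\widehat{\mathbb P}_0,x)$, where $\rho_n\ge0$ is any bounded sequence and $k$ is drawn independently and uniformly from $\{\ell+1,\dots,2\ell\}$;

(iii) $S_{\ell,\rho_n}(\widehat{\mathbb P}_1,x)/S_{\ell,\rho_n}(\widehat{\mathbb P}_0,x)$, where $\rho_n\to\infty$ and $e^{2\rho_n}=o(\ell^d)$.

Then
$$\mathcal R_n(X)\longrightarrow g_1(X)/g_0(X)\quad\text{in probability},$$
and the misclassification probability of $\mathbf 1\{\mathcal R_n(X)\ge\hat\tau\}$ converges to the Bayes risk.

Unbounded features can first be passed through a coordinatewise arctangent, which preserves the Bayes risk and the existence of a density. The growth condition is close to the weakest possible, because the empirical moment matrix is singular when $N_\ell>n$. The proof never requires that matrix to approximate its population counterpart.

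Part (ii) includes radius zero, and radii proportional to the number of moments divided by $n$, which is the scaling proposed by Nguyen, Si and Blanchet. It says that the exact score succeeds at all but a vanishing fraction of the orders between $\ell$ and $2\ell$. We do not know whether exceptional orders occur.

**Example 4.2** (Shrinkage is needed). Take $\varepsilon=0$, $d=1$ and equal priors. Let class 0 be uniform on $[-1,1]$ and class 1 uniform on $[-a,a]$, with $0<a<1$. For the uniform law on $[-a,a]$, the classical Legendre asymptotics give $k\Lambda_k(x)\to\frac\pi2\sqrt{1-x^2/a^2}$ for $|x|<a$, and $k\Lambda_k(x)\to0$ for $|x|>a$. The population ratio therefore has a limit below 1 at almost every $x\in(-1,1)$, while $\hat\tau\to1$. If $\ell_n$ grows slowly enough, the empirical ratio in (i) has the same limit in probability. Its risk then tends to $1/2$, although the Bayes risk is $a/2$.

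## Appendix A. Proof of Section 2

*Proof of Lemma 2.2.* Part (a) follows by simultaneous diagonalization, since $h\ge0$ and $h$ increases on $[1,\infty)$. For (b), note that $\mathbb D(A\|B)=2\,\mathrm{KL}(\mathcal N(0,A)\|\mathcal N(0,B))$. Apply the data processing inequality to the channel that multiplies by $L^\top$ and adds independent $\mathcal N(0,C)$ noise. ∎

## Appendix B. Proofs of Section 3

*Proof of Proposition 3.1.* If $p(x)=1$, then $\mathbb Q(\{x\})\le\int p^2d\mathbb Q$, so (1) gives the upper bound.

For the lower bound, put $t=(\kappa'-1)\Lambda$. Since $N_k\ge2$, we have $t\le1/2$. For $\mathbb Q=(1-t)\mathbb P+t\delta_x$, the eigenvalues of $M_k(\mathbb P)^{-1}M_k(\mathbb Q)$ are $1-t$, repeated $N_k-1$ times, and $\kappa'-t$. The latter lies in $[1,\kappa']$ because $\Lambda\le1$. Moreover,
$$h(1-t)=\sum_{j\ge2}(1-1/j)t^j\le2t^2.$$
The divergence is thus at most $2N_kt^2+h(\kappa')\le\rho$. ∎

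*Proof of Theorem 3.2.* Part (i) follows from Proposition 3.1 with a rational $\kappa'\in(1,\kappa)$ such that $\kappa/(\kappa'-1)\le\gamma$.

For (ii), fix rationals $\kappa'\in(1,\kappa)$ and $s$, and an integer $m\ge2$, such that
$$\frac{(\kappa-1)m+\sqrt{2\rho m}}{m-1}<s<\frac{\kappa'}\gamma .\tag{2}$$
This is possible because $\gamma<\gamma^\star$. We reduce from the NP-complete question of whether a graph $G$ has an independent set of size $K+1$, where $1\le K\le|V(G)|$.

**Step 1: an auxiliary graph.** Let $G'$ have vertex set $V=V(G)\times\mathbb Z_{2K+1}$. Make each $\{w\}\times\mathbb Z_{2K+1}$ a cycle. Join every two vertices on different cycles, except $(w,0)$ and $(w',0)$ when $w,w'$ are nonadjacent in $G$. An independent set of $G'$ either lies in one cycle or is a copy of an independent set of $G$. Hence $G'$ has one of size $K+1$ exactly when $G$ does.

Call the independent sets $\{w\}\times\{j,j+2,\dots,j+2K-2\}$ *standard*. The incidence vectors for $j$ and $j+2$ differ by $e_{(w,j)}-e_{(w,j-1)}$, and each incidence vector has coordinate sum $K\ne0$. The standard sets therefore span $\mathbb R^V$ linearly, and span the hyperplane $\{\sum_au_a=K\}$ affinely.

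**Step 2: a basis of $\Pi_2$.** Use the $d=2m|V|$ variables $u^i_a,\bar u^i_a$, where $1\le i\le m$ and $a\in V$. Let $\mathcal G$ consist of the polynomials
$$u^i_a+\bar u^i_a-1,\qquad u^i_a\bar u^i_a,\qquad u^i_au^i_b\quad(ab\text{ an edge of }G').$$
Their common zero set $Z$ encodes the $m$-tuples of independent sets of $G'$. Put $z_i=K-\sum_au^i_a$.

Fix $a_0\in V$. Let $\mathcal H$ consist of the constant 1, the variables $u^i_a$ with $a\ne a_0$, and the degree-two monomials outside $\mathcal G$. Then $(\mathcal G,z,\mathcal H)$ is a basis of $\Pi_2$.

**Step 3: the instance.** Define four measures.

- $A$ is the uniform probability on the tuples of standard sets in which all but at most one entry equal a fixed standard set. Both $\mathcal G$ and $z$ vanish on its support, whose $u$-coordinates affinely span $\{z=0\}$.
- $B=\sum_{i=1}^m\delta_{\xi_i}$, where $\xi_i\in Z$ satisfies $z(\xi_i)=e_i$. Such points arise by deleting a vertex from a standard set.
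- $C$ is the counting measure on the unit vectors $e_j\in\mathbb R^d$, and on those $e_j+e_l$ with $j<l$ for which the product of variables $j$ and $l$ is not in $\mathcal G$.
- $U$ is the counting measure on $0$, all $\pm e_j$ and all $e_j+e_l$ with $j<l$. No nonzero element of $\Pi_2$ vanishes on its support.

For a small rational $t>0$, obtain $C_t$ from $C$ by multiplying the atoms by $t^{-5}$ and the weights by $t^{20}$. Set
$$\mathbb P=\alpha A+C_t+t^2B+t^4U,$$
where $\alpha=1-O(t^2)$ makes the total mass one. Choose $x\in Z$ with $z(x)=\mathbf 1$.

Write $p_{(2)}$ for the homogeneous quadratic part of $p\in\Pi_2$. Then
$$\int pp'\,dC_t=\int p_{(2)}p'_{(2)}\,dC+O(t^5).$$
The quadratic parts of $\mathcal G$ and $z$ vanish on the support of $C$. In the rescaled basis $(t^{-2}\mathcal G,\ t^{-1}z,\ \mathcal H)$ we therefore have
$$M_2(\mathbb P)=\operatorname{diag}(M_{\mathcal G},I_m,M_{\mathcal H})+O(t).\tag{3}$$
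Here $M_{\mathcal G}\succ0$ is the Gram matrix of $\mathcal G$ under $U$, and $M_{\mathcal H}$ represents $\int p^2dA+\int p_{(2)}^2dC$ on the span of $\mathcal H$. This form is also positive definite: vanishing of the second integral forces $p_{(2)}=0$, and vanishing of the first then forces $p=0$.

These matrices do not depend on $t$ and have polynomial bit size, so their inverses have norm at most $2^{\mathrm{poly}(|V|)}$. All constants hidden in $O(\cdot)$ in this proof obey a bound of the same form. We may thus take $t=2^{-\mathrm{poly}(|V|)}$ and make each $O(t)$ term smaller than any prescribed constant.

Since $t\,v_2(x)=(0,\mathbf 1,0)+O(t)$, equation (3) gives
$$\Lambda:=\Lambda_2(\mathbb P,x)=\frac{t^2}m\,(1+O(t)).$$
In particular, the instance is $\delta$-small for such a choice of $t$.

**Step 4: $G$ has an independent set of size $K+1$.** For $i<j$ there is then a point $\xi_{ij}\in Z$ with $z(\xi_{ij})=e_i-e_j$. Form $\mathbb Q$ from $\mathbb P$ by replacing $B$ with
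$$\frac{\kappa'}m\delta_x+\frac1m\sum_{i<j}\delta_{\xi_{ij}}$$
and readjusting $\alpha$. Then (3) holds for $\mathbb Q$ with $I_m$ replaced by $I_m+(\kappa'-1)\mathbf 1\mathbf 1^\top/m$. The divergence is $h(\kappa')+O(t)<\rho$, and consequently
$$S_{2,\rho}(\mathbb P,x)\ge(\kappa'-O(t))\Lambda.\tag{4}$$

**Step 5: $G$ has no such set.** We first claim that
$$z_i^-\le21|V|\,\omega\quad\text{on }\mathbb R^d,\qquad\text{where }\omega=\max_{g\in\mathcal G}|g|.\tag{5}$$
Each pair $(u,\bar u)=(u_a^i,\bar u_a^i)$ satisfies $\min\{|u|,|\bar u|\}\le\sqrt\omega$, so $|u|\le1+\omega+\sqrt\omega$. If $\omega\ge1/16$, this is at most $21\omega$, and (5) follows.

If $\omega<1/16$, then $|u|\le2$ and
$$|u(1-u)|=|u\bar u-u(u+\bar u-1)|\le3\omega.$$
Thus $u$ is within $6\omega$ of $\{0,1\}$. The rounded vector is an independent set because $(1-6\omega)^2>\omega$. It has size at most $K$, which proves (5).

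Now let $\mathbb Q\in\mathbb B_{2,\rho}(\mathbb P)$, and consider
$$F=\Big(\sum_iz_i\Big)^2-\sum_iz_i^2=\sum_{i\ne j}z_iz_j .$$
By (1), (3) and (5), we have $\|z_i\|_{L^2(\mathbb Q)}=O(t)$ and $\|z_i^-\|_{L^2(\mathbb Q)}=O(t^2)$. Since $F^-\le2\sum_{i\ne j}|z_i|z_j^-$, the Cauchy–Schwarz inequality gives $\int F^-d\mathbb Q=O(t^3)$. Equations (1) and (3) also give
$$\int\Big(\sum_iz_i\Big)^2d\mathbb Q\le t^2(\kappa m+O(t)).$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of the $z$-block of $M_2(\mathbb Q)$ relative to that of $M_2(\mathbb P)$. Lemma 2.2 gives $\sum h(\lambda_i)\le\rho$. Since $h(\lambda)\ge(1-\lambda)^2/2$ for $\lambda\le1$, we get $\sum\lambda_i\ge m-\sqrt{2\rho m}$. By (3),
$$\int\sum_iz_i^2\,d\mathbb Q\ge t^2\big(m-\sqrt{2\rho m}-O(t)\big).$$
Finally, $m(m-1)\,\mathbb Q(\{x\})=F(x)\,\mathbb Q(\{x\})\le\int(F+F^-)\,d\mathbb Q$. Hence
$$S_{2,\rho}(\mathbb P,x)\le\left(\frac{(\kappa-1)m+\sqrt{2\rho m}}{m-1}+O(t)\right)\Lambda .\tag{6}$$

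By (2), (4) and (6), a $\gamma$-approximation exceeds $s\Lambda$ exactly when $G$ has an independent set of size $K+1$. The instance and $\Lambda$ are computable in polynomial time, which completes the reduction. ∎

## Appendix C. Proofs of Section 4

Localization by a rapidly decreasing polynomial is a classical device; see Kroó and Lubinsky (2013). The use of weak-type estimates and a trace identity in place of regularity assumptions follows Lubinsky's univariate work (2011, 2012). Here these ideas are adapted to several variables, empirical measures and all nonnegative polynomials.

We begin with two deterministic lemmas.

**Lemma C.1** (Local growth of an envelope). Let $\mathcal F$ be a bounded family of complex polynomials in $d$ variables, of degree at most $D$, with $1\in\mathcal F$. Put $E(z)=\sup_{p\in\mathcal F}|p(z)|$. For all $r,\lambda>0$,
$$\Big|\Big\{x\in[-1,1]^d:\ \sup_{z\in\mathbb C^d,\ \|z-x\|_\infty\le r}E(z)>e^{d\lambda}E(x)\Big\}\Big|\le\frac{C_dDr}\lambda .$$

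*Proof.* First let $d=1$ and $\mathcal F=\{p_1,\dots,p_J\}$. For an integer $s\ge1$, factor the positive polynomial $\sum_j|p_j(x)|^{2s}$ on $\mathbb R$ as $|H(x)|^2$. Here $H$ has at most $sD$ zeros $a_l-\mathrm ib_l$, all with $b_l>0$.

Apply the maximum principle in the upper half-plane to $p_j^s/H$, and to the same quotient with the coefficients of $p_j$ conjugated. Since $|H(x+\mathrm iy)|$ is nondecreasing in $y\ge0$, we obtain
$$\sup_{|z-x|\le r}E(z)^s\le\max_{-r\le t\le r}|H(x+t+\mathrm ir)| .$$
Put $w_l=x-a_l+\mathrm i(b_l+r)$. The inequality $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$ gives, for $|t|\le r$,
$$\log\frac{|H(x+t+\mathrm ir)|}{|H(x)|}\le\sum_l\log\frac{|w_l|}{|w_l-\mathrm ir|}+\frac{r^2}2\sum_l\frac1{|w_l|^2}+r\Big|\sum_l\operatorname{Re}\frac1{w_l}\Big| .$$

The first two terms are nonnegative, with integrals over $x\in\mathbb R$ at most $\pi rsD$ and $\pi rsD/2$. The last sum is the Hilbert transform of $\sum_l(b_l+r)/|w_l|^2$, which has integral at most $\pi sD$. By Markov's inequality and the weak $(1,1)$ inequality for the Hilbert transform, the right side exceeds $s\lambda$ on a set of measure at most $CDr/\lambda$. Since $|H(x)|^{1/s}\le J^{1/(2s)}E(x)$, letting $s\to\infty$ proves the finite case. For a general family, exhaust a countable dense subfamily and use Fatou's lemma.

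For $d>1$, let $E_j$ be the envelope of the translates of $\mathcal F$ by complex shifts of modulus at most $r$ in each of the first $j$ coordinates. Apply the univariate case to $E_{j-1}$ on each real line parallel to the $j$th axis. By Fubini's theorem, $E_j>e^\lambda E_{j-1}$ on a subset of the cube of measure at most $2^{d-1}CDr/\lambda$. Take the union over $j$. ∎

**Lemma C.2** (Comparison of scores). Let $\mathbb P,\mathbb P'$ be probability measures on a finite set $\mathcal X\subset\mathbb R^d$, with $M_{k+m}(\mathbb P)\succ0$ and $M_k(\mathbb P')\succ0$. Suppose that $q\in\Pi_m$, $q(x)=1$, $a>0$, and
$$\int pq^2d\mathbb P\le a\int p\,d\mathbb P'\qquad\text{for all }p\in\Pi_{2k}\text{ nonnegative on }\mathcal X .$$
Then $\Lambda_{k+m}(\mathbb P,x)\le a\Lambda_k(\mathbb P',x)$. With $b=a^{-1}\int q^2d\mathbb P$ and $0\le\rho\le\bar\rho$, we also have
$$\big(1-C_{\bar\rho}\,b\sqrt{N_k}\big)\,S_{k+m,\rho}(\mathbb P,x)\le a\,S_{k,\rho}(\mathbb P',x),$$
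where $C_{\bar\rho}$ depends only on $\bar\rho$.

*Proof.* For the first claim, multiply the minimizer defining $\Lambda_k(\mathbb P',x)$ by $q$.

For the second, Farkas' lemma gives a measure $\sigma\ge0$ on $\mathcal X$ such that $q^2\mathbb P+\sigma$ and $a\mathbb P'$ agree on $\Pi_{2k}$. Given $\mathbb Q\in\mathbb B_{k+m,\rho}(\mathbb P)$, set $\mathbb Q'=(q^2\mathbb Q+\sigma)/a$. Multiplication by $q$ maps $\Pi_k$ injectively into $\Pi_{k+m}$. Using Lemma 2.2(b), we find
$$\mathbb D(M_k(\mathbb P')\|M_k(\mathbb Q'))\le\rho,\qquad\mathbb Q'(\{x\})\ge\mathbb Q(\{x\})/a.$$
It remains to correct the total mass of $\mathbb Q'$, which is $1+\nu$ with $\nu=a^{-1}\int q^2d(\mathbb Q-\mathbb P)$.

The function $\phi(u)=\operatorname{sign}(u)\sqrt{h(1+u)}$ is an increasing diffeomorphism from $(-1,\infty)$ onto $\mathbb R$. Choose $\beta\in(0,1]$ such that $\beta\sqrt{\bar\rho}\le1$ and $\beta\le\phi'\le1/\beta$ on $I=\{|\phi|\le\sqrt{\bar\rho}+1\}$. All eigenvalues of $M_{k+m}(\mathbb P)^{-1}M_{k+m}(\mathbb Q)$ lie within $\sqrt\rho/\beta$ of 1, so $|\nu|\le b\sqrt\rho/\beta$.

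Put $s=b\sqrt{N_k}/\beta^4$. If $s\ge1$, the claim with $C_{\bar\rho}=\beta^{-4}$ is trivial. Otherwise $|\nu|\le b/\beta^2\le\min\{s,\beta\}$, and
$$\mathbb Q''=(1-s)\mathbb Q'+\big(s-(1-s)\nu\big)\mathbb P'$$
is a probability measure.

If $1+u_i$ are the eigenvalues of $M_k(\mathbb P')^{-1}M_k(\mathbb Q')$, those for $\mathbb Q''$ are $1+u_i''$ with $u_i''=(1-s)(u_i-\nu)$. Since $|\nu|\le\beta$, we have $u_i''\in I$. The bounds on $\phi'$ give
$$|\phi(u_i'')|\le|\phi(u_i)|-\beta s|u_i|+|\nu|/\beta\le(1-\beta^2s)|\phi(u_i)|+|\nu|/\beta .$$
Taking Euclidean norms,
$$\sqrt{\mathbb D(M_k(\mathbb P')\|M_k(\mathbb Q''))}\le(1-\beta^2s)\sqrt\rho+\sqrt{N_k}\,b\sqrt\rho/\beta^2=\sqrt\rho .$$
Thus $\mathbb Q''\in\mathbb B_{k,\rho}(\mathbb P')$, and $\mathbb Q''(\{x\})\ge(1-s)\mathbb Q(\{x\})/a$. ∎

*Proof of Theorem 4.1.* By affine invariance, assume that the density $f$ of $X$ is supported in a subset of $[-1,1]^d$ of diameter at most 1. For large $n$ we have $n\ge N_{6\ell}$, so $\|p\|_n=\int|p|\,d\mu_n$ is almost surely a norm on $\Pi_{6\ell}$. We work on the event that both classes are present and $\varepsilon\mu_n\le\widehat{\mathbb P}_c\le C\mu_n$. For a suitable constant $C$, its probability tends to one.

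**Step 1: local frequencies.** For every fixed cube $J\subset\mathbb R^d$, in probability,
$$\ell^d\mu_n(X+J/\ell)\to f(X)|J|,\qquad\ell^d\,\widehat{\mathbb P}_c(X+J/\ell)\to g_c(X)f(X)|J| .\tag{7}$$
To see this, condition on $X=x$, a Lebesgue point of both class densities $f_0,f_1$. The variable $(\ell^d/n)\,\#\{i:Y_i=c,\ X_i\in x+J/\ell\}$ has mean tending to $\pi_cf_c(x)|J|$ and variance $O(\ell^d/n)\to0$. Together with $\hat\pi_c\to\pi_c$, this proves (7).

**Step 2: equicontinuity near the test point.** Let $\mathcal F_n=\{p\in\Pi_{6\ell}:\|p\|_n\le1\}$, with envelope $E_n$. The test point is independent of the sample and has a fixed density. Lemma C.1 therefore gives, for every fixed $R$,
$$\Gamma_n(R):=\sup_{z\in\mathbb C^d,\ \|z-X\|_\infty\le R/\ell}\frac{E_n(z)}{E_n(X)}=O_P(1).$$

Choose $p\in\mathcal F_n$ with $p(X)=E_n(X)$, and fix $\Gamma\ge1$. On the event $\Gamma_n(2)\le\Gamma$, Cauchy's estimate bounds the partial derivatives of $u\mapsto p(X+u/\ell)$ on $[-1,1]^d$ by $\Gamma E_n(X)$. Hence $p\ge E_n(X)/2$ on $X+J/\ell$, where $J=\{\|u\|_\infty\le1/(2d\Gamma)\}$. It follows that $E_n(X)\,\mu_n(X+J/\ell)\le2$. By (7), and since $f(X)>0$ almost surely,
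$$E_n(X)=O_P(\ell^d).\tag{8}$$
Applying Cauchy's estimate again, we conclude that for fixed $R$ the functions $u\mapsto\ell^{-d}p(X+u/\ell)$, $p\in\mathcal F_n$, have sup norms and Lipschitz constants on $[-R,R]^d$ bounded by one $O_P(1)$ variable.

**Step 3: a localizing polynomial.** For $m\ge1$, let $j$ be the largest odd integer with $d(j-1)\le m$. The formula
$$q_m(y)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^d,\qquad\sin\vartheta=\|y-X\|_2,$$
defines an element of $\Pi_m$, because $\sin j\vartheta/\sin\vartheta$ is an even polynomial of degree $j-1$ in $\sin\vartheta$. We have $q_m(X)=1$ and, on the support of $f$,
$$|q_m(y)|\le\min\{1,(j\|y-X\|_2)^{-d}\}.$$
By Bernstein's inequality in $\vartheta$, $q_m$ is $2m$-Lipschitz on $\{\|y-X\|_2\le1/2\}$.

Summing over dyadic shells shows that $\int q_m^2f$ is at most $C_dm^{-d}$ times the Hardy–Littlewood maximal function of $f$ at $X$, which is almost surely finite. By Markov's inequality,
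$$\Lambda_m(\mu_n,X)\le\int q_m^2\,d\mu_n=O_P(m^{-d}).\tag{9}$$

**Step 4: local comparison of the measures.** Fix $\theta\in(0,1/2]$. Put $m=\lfloor\theta\ell\rfloor$, $q=q_m$ and $\sigma_c=\widehat{\mathbb P}_c-g_c(X)\mu_n$. We claim that
$$\Delta_n:=\max_c\ \sup_{p\in\mathcal F_n}\Big|\int pq^2d\sigma_c\Big|=o_P(1).$$
Since $|\sigma_c|\le C'\mu_n$, the region outside $X+[-R,R]^d/\ell$ contributes at most $C''(\theta R)^{-2d}$.

For the remaining region, partition $[-R,R]^d$ into finitely many cubes $J$ of diameter at most $\zeta$. By Steps 2 and 3, its contribution is at most
$$O_P(1)\Big(\sum_J\ell^d\,|\sigma_c(X+J/\ell)|+\zeta\,\ell^d\mu_n(X+[-R,R]^d/\ell)\Big),$$
where the prefactor does not depend on $p$ or $\zeta$. By (7), the sum is $o_P(1)$ and the last term is $\zeta\,O_P(1)$. Letting $n\to\infty$, then $\zeta\to0$, then $R\to\infty$ proves the claim.

Since $q^2\le1$ on the sample and $g_c\ge\varepsilon$, every $p\in\Pi_{6\ell}$ that is nonnegative on the sample satisfies
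$$\int pq^2d\widehat{\mathbb P}_c\le g_c(X)\Big(1+\frac{\Delta_n}\varepsilon\Big)\int p\,d\mu_n,\qquad
\int pq^2d\mu_n\le\frac{1+\Delta_n/\varepsilon}{g_c(X)}\int p\,d\widehat{\mathbb P}_c .$$

Let $T_k(\cdot)$ denote $\Lambda_k(\cdot,X)$ in case (i), and $S_{k,\rho_n}(\cdot,X)$ in case (ii). Apply Lemma C.2 to both inequalities. By (9), its error term $b\sqrt{N_k}$ is $O_P(\ell^{-d/2})$. With probability tending to one, simultaneously for $\ell\le k\le2\ell$,
$$e^{-\delta_n}g_c(X)\,T_{k+m}(\mu_n)\le T_k(\widehat{\mathbb P}_c)\le e^{\delta_n}g_c(X)\,T_{k-m}(\mu_n),$$
where $\delta_n=o_P(1)$. Therefore
$$\Big|\log\frac{T_k(\widehat{\mathbb P}_1)}{T_k(\widehat{\mathbb P}_0)}-\log\frac{g_1(X)}{g_0(X)}\Big|\le2\delta_n+\log\frac{T_{k-m}(\mu_n)}{T_{k+m}(\mu_n)} .\tag{10}$$

**Step 5: slow variation in the order.** In both cases,
$$T_{\lfloor\ell/2\rfloor}(\mu_n)=O_P(\ell^{-d}),\qquad T_{3\ell}(\mu_n)\ge1/E_n(X).\tag{11}$$
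The first bound follows from (9) and Proposition 3.1. For the second, the functional $p\mapsto\int p\,d\mu_n-p(X)/E_n(X)$ on $\Pi_{6\ell}$ is nonnegative whenever $p$ is nonnegative on the sample. By Farkas' lemma, some probability measure agrees with $\mu_n$ on $\Pi_{6\ell}$ and gives $X$ mass at least $1/E_n(X)$. This bounds both $S_{3\ell,\rho_n}$ and $\Lambda_{3\ell}$ from below.

*Case (ii).* Since $T_k$ is nonincreasing in $k$, telescoping gives
$$\frac1\ell\sum_{k=\ell+1}^{2\ell}\log\frac{T_{k-m}(\mu_n)}{T_{k+m}(\mu_n)}\le2\theta\log\frac{T_{\lfloor\ell/2\rfloor}(\mu_n)}{T_{3\ell}(\mu_n)} .$$
The last logarithm does not depend on $\theta$, and is $O_P(1)$ by (8) and (11). Apply Markov's inequality to the random order in (10). Letting $n\to\infty$ and then $\theta\to0$ proves convergence of the ratio.

*Case (i).* By the Sherman–Morrison formula, $L_j=[1+nT_j(\mu_n)]^{-1}$ is the last diagonal entry of the orthogonal projection onto
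$$\{(p(X_1),\dots,p(X_n),p(X)):p\in\Pi_j\}\subset\mathbb R^{n+1}.$$
This projection has trace $N_j$, so exchangeability gives $\mathbb EL_j=N_j/(n+1)$. The nonnegative variable
$$\Xi_n=\frac{(n+1)(L_{\ell+m}-L_{\ell-m})}{\theta\ell^d}$$
thus has mean at most a constant depending only on $d$. Moreover,
$$\frac{T_{\ell-m}(\mu_n)}{T_{\ell+m}(\mu_n)}\le\frac{L_{\ell+m}}{L_{\ell-m}}\Big(1+\frac1{nT_{\ell+m}(\mu_n)}\Big)
\le\Big(1+\theta\,\Xi_n\frac{\ell^d\,[1+nT_{\lfloor\ell/2\rfloor}(\mu_n)]}{n+1}\Big)\Big(1+\frac{E_n(X)}n\Big).$$
By (11), the coefficient of $\theta$ is $O_P(1)$ uniformly in $\theta$. By (8), $E_n(X)/n=o_P(1)$. Use (10) with $k=\ell$, and again let $n\to\infty$ and then $\theta\to0$.

*Case (iii).* Put $\kappa_n=\kappa(\rho_n)\le e^{1+\rho_n}$. By (9), $N_\ell\kappa_n^2\Lambda_\ell(\widehat{\mathbb P}_c,X)^2=o_P(1)$. For fixed $\beta\in(0,1)$, we have $\rho_n-h(\beta\kappa_n)\to\log(1/\beta)>0$. Proposition 3.1 with $\kappa'=\beta\kappa_n$, followed by $\beta\uparrow1$, gives
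$$\frac{S_{\ell,\rho_n}(\widehat{\mathbb P}_c,X)}{\kappa_n\Lambda_\ell(\widehat{\mathbb P}_c,X)}\to1\quad\text{in probability}.$$
This reduces case (iii) to case (i).

**Step 6: the risk.** The threshold $\hat\tau$ converges to the value of $g_1/g_0$ at posterior $1/2$. Hence the probability that the posterior differs from $1/2$ and the classifier disagrees with the Bayes rule tends to zero. Where the posterior equals $1/2$, both decisions have the same risk. ∎

## References

Akhiezer, N. I. *The Classical Moment Problem.* Oliver & Boyd, 1965.

Bentancur, L., Henrion, D., and Velasco, M. Mollified Christoffel–Darboux kernels and density recovery on varieties. arXiv:2603.09462, 2026.

Bertsimas, D. and Popescu, I. Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15, 2005.

Friedman, J. H. Regularized discriminant analysis. *Journal of the American Statistical Association*, 84, 1989.

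Huang, X. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

Kroó, A. and Lubinsky, D. S. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canadian Journal of Mathematics*, 65, 2013.

Lasserre, J. B. On the Christoffel function and classification in data analysis. arXiv:2203.14571, 2022.

Lasserre, J. B. and Pauwels, E. The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*, 45, 2019.

Lubinsky, D. S. A maximal function approach to Christoffel functions and Nevai's operators. *Constructive Approximation*, 34, 2011.

Lubinsky, D. S. Bulk universality holds in measure for compactly supported measures. *Journal d'Analyse Mathématique*, 116, 2012.

Nguyen, V. A., Shafieezadeh-Abadeh, S., Yue, M.-C., Kuhn, D., and Wiesemann, W. Optimistic distributionally robust optimization for nonparametric likelihood approximation. *NeurIPS*, 2019.

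Nguyen, V. A., Si, N., and Blanchet, J. Robust Bayesian classification using an optimistic score ratio. *ICML*, 2020. arXiv:2007.04458.

Schmüdgen, K. *The Moment Problem.* Springer, 2017.

Vu, M. T., Bachoc, F., and Pauwels, E. Rate of convergence for geometric inference based on the empirical Christoffel function. *ESAIM: Probability and Statistics*, 26, 2022.
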